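\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Nd}{\mathcal{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\renewenvironment{proof}[1]{\par\medskip\noindent{\em Proof#1.\ \ }\ignorespaces}{\nobreak\hfill$\Box$\par\medskip}

\begin{document}
\title{Model Predictive Control of Affine Optimal Control Problems under Random Measurement Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Model Predictive Control under Random Measurement Errors}
\institute{}
\maketitle

\begin{abstract}
This paper studies shrinking horizon Model Predictive Control for ODE optimal control problems that are affine in the control and have a polyhedral control set. The state is measured $N$ times with independent Gaussian errors of size $\e$, and the open-loop problems are solved exactly. There are two results. First, under mild smoothness of the data, the expected loss is $O\big((\e\log N)^{1/3}+\e^{1/5}\big)$ for every problem with a scalar control. The same holds for several controls if the optimal control is unique and the Hamiltonian along it is never minimized on a face of dimension two or more. No regularity of the optimality map is needed. Second, the restriction on the dimension is sharp, and strong metric sub-regularity cannot replace it. We give a H\"older sub-regular polynomial problem with two controls and a Lipschitz sub-regular linear-quadratic problem with six controls. In both, the loss stays above a positive constant with probability tending to one whenever $(\log N)/N\ll\e\ll1/\log N$.
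\end{abstract}

%################################################################
\section{Introduction}

We deal with the affine problem
\begin{equation}\label{EOF}
\min_{u\in\U}\Big\{J(u):=l(x(T))+\int_0^T\big[w(t,x(t))+\langle s(t,x(t)),u(t)\rangle\big]\dd t\Big\},
\end{equation}
subject to
\begin{equation}\label{Edyn}
\dot x(t)=a(t,x(t))+B(t,x(t))u(t),\qquad x(0)=x_0 .
\end{equation}
The state takes values in $\R^n$, the horizon $T$ is fixed, and $\U$ consists of the measurable functions from $[0,T]$ to a set $U\subset\R^m$. The integrand in (\ref{EOF}) is denoted by $g(t,x,u)$.

\begin{assumption}\label{A1}
$U$ is a convex compact polyhedron with more than one point. The functions $a,B,w,s,l$ are differentiable in $x$ and, together with these derivatives, locally Lipschitz in $(t,x)$. Moreover, $|a|+|B|\le C(1+|x|)$.
\end{assumption}

Let $J(t,z;u)$ be the cost of a control $u$ on $[t,T]$ for the initial condition $x(t)=z$, and let $V(t,z)$ be its minimum, which is attained. The {\em switching function} of such a process is
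\[
\sigma(r):=B(r,x(r))^\top p(r)+s(r,x(r)),\qquad p(r):=\nabla_{\!z}J(r,x(r);u).
\]
The derivative of the cost in a direction $u'-u$ is $\int_t^T\langle\sigma,u'-u\rangle\dd r$. By the Pontryagin principle, an optimal $u(r)$ minimizes $\langle\sigma(r),\cdot\rangle$ on $U$ for a.e.\ $r$. For $(t,z)=(0,x_0)$ we write $\sigma[u]$.

We recall the Model Predictive Control (MPC) method. Let $N\ge2$, $h=T/N$ and $t_k=kh$. At time $t_k$ one measures the current state $x^N(t_k)$ with an error $e_k$, finds a global minimizer $u_k$ of $J(t_k,x^N(t_k)+e_k;\cdot)$, and applies it to (\ref{Edyn}) on $[t_k,t_{k+1}]$. Ties are resolved by an arbitrary Borel rule. We call $u_k$ the {\em plan} at step $k$ and denote the resulting control and trajectory by $u^N$ and $x^N$. Unless stated otherwise,
\[
e_k=\e\zeta_k,\qquad \zeta_0,\zeta_1,\ldots\ \mbox{ independent standard Gaussian vectors in }\R^n .
\]

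\begin{definition}
The loss of the MPC method is $\Loss:=J(u^N)-V(0,x_0)$. The loss accumulated up to step $k$ is
\[
\Loss_k:=\int_0^{t_k}g(t,x^N,u^N)\dd t+V(t_k,x^N(t_k))-V(0,x_0).
\]
\end{definition}

Clearly $\Loss_0=0$, and $\Loss_N=\Loss$ is bounded by a constant. Since $J$ is locally Lipschitz in the initial state,
\begin{equation}\label{Etriv}
0\le\Loss_{k+1}-\Loss_k\le J(t_k,x^N(t_k);u_k)-V(t_k,x^N(t_k))\le C|e_k| .
\end{equation}
Hence $\Ex\Loss\le C\e/h$. That errors much smaller than the sampling step are harmless is a familiar fact, see \cite{Sontag}. Our question is what happens if the errors are small but the sampling is fast.

It is classical that a discontinuous feedback can be defeated by arbitrarily small, suitably chosen measurement errors \cite{Hermes,HajekO}; see \cite{Brunovsky} for optimal feedbacks and \cite{Grimm} for MPC with constraints on the state. Accuracy estimates for MPC have therefore been based on regularity of the map associated with the Pontryagin system. The coercive case is treated in \cite{DKKVV}. For affine problems, Dom\'inguez Corella and Veliov \cite{DV}, extending \cite{OV}, proved H\"older Strong Metric sub-Regularity (HSMs-R) of this map in a metric designed for the analysis of MPC. In \cite{ADV} an error estimate for MPC is stated under the Lipschitz version (SMs-R) of this property. These works consider worst-case errors. For random errors one may expect better behavior, because noise usually drives a process away from unstable regimes \cite{Pemantle}. We show to what extent this expectation is correct.

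(i) If the control is scalar, Gaussian errors with $\e\log N\to0$ cause a vanishing expected loss in {\em every} problem satisfying Assumption \ref{A1}. Zeros of any order of the switching function, singular arcs, chattering and multiple optimal solutions are all allowed. The same holds for several controls if the optimal control is unique and has no simultaneous switchings in the sense of Assumption \ref{A4} below. The proof rests on an inequality for self-reinforcing binary sequences.

(ii) With two controls this is false, even if the optimal control is unique and the sufficient conditions of \cite{DV} for HSMs-R hold. The noise stabilizes a non-optimal regime, in which the controller keeps paying for two mutually exclusive plans. This happens with probability tending to one, for instance if $\e=h^\theta$ with any $\theta\in(0,1)$. With six controls it happens in a linear-quadratic problem having the SMs-R property. As a consequence, the estimate in \cite{ADV} needs an additional hypothesis (Remark \ref{Rem}).

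%################################################################
\section{The main results}

Let $\hat u$ be a globally optimal control for (\ref{EOF})--(\ref{Edyn}), let $\hat\sigma:=\sigma[\hat u]$, and let $E$ be the set of unit vectors parallel to edges of $U$. The next two conditions, with a common number $\nu\ge1$, are those of \cite{DV}.

\begin{assumption}\label{A2}
For some $\gamma_0,\alpha_0>0$, every $u\in\U$ with $\|u-\hat u\|_1\le\alpha_0$ satisfies
\[
\int_0^T\langle\sigma[u](t),u(t)-\hat u(t)\rangle\dd t\ge\gamma_0\|u-\hat u\|_1^{\nu+1}.
\]
\end{assumption}

\begin{assumption}\label{A3}
For some $\mu,\delta_0>0$ the following holds. If $e\in E$ and $\langle\hat\sigma(r),e\rangle=0$, then $|\langle\hat\sigma(t),e\rangle|\ge\mu|t-r|^\nu$ for all $t\in[0,T]$ with $|t-r|\le\delta_0$.
\end{assumption}

By \cite[Theorem 1]{DV}, these conditions imply HSMs-R with exponent $1/\nu^2$, hence SMs-R if $\nu=1$. In particular, if a control close to $\hat u$ in $L^1$ solves the Pontryagin system with a small residual of size $\delta$, then it equals $\hat u$ outside the $C\delta^{1/\nu^2}$-neighborhood of the zeros in Assumption \ref{A3}. We shall also use that Assumption \ref{A3} yields $c>0$ with
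\begin{equation}\label{Elin}
\int_0^T\langle\hat\sigma,u-\hat u\rangle\dd t\ge c\|u-\hat u\|_1^{\nu+1}\quad\mbox{for all }u\in\U ,
\end{equation}
see \cite[Lemma 1]{DV}. Convergence of MPC, however, depends on a condition of another kind.

\begin{assumption}\label{A4}
At least one of the following holds:

(a) $m=1$;

(b) $\hat u$ is the only optimal control, and for every $t\in[0,T]$ the set of minimizers of $\langle\hat\sigma(t),\cdot\rangle$ on $U$ is a vertex or an edge.
\end{assumption}

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A4} hold. Then there is a constant $C$ such that for all $N\ge2$, all $\e>0$ and every rule for resolving ties,
\begin{equation}\label{Emain}
\Ex\Loss\le C\big((\e\log N)^{1/3}+\e^{1/5}\big).
\end{equation}
If, in addition, $\hat u$ is the only optimal control and Assumptions \ref{A2} and \ref{A3} hold, then $\Ex\|u^N-\hat u\|_1^{\nu+1}$ satisfies an estimate of the same form.
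\end{theorem}

We do not claim that the exponents in (\ref{Emain}) are optimal. The next theorem shows that the bound on the dimension in Assumption \ref{A4} is optimal, both in (a) and in (b).

\begin{theorem}\label{T2}
In each of the following classes there is a problem with a unique optimal control $\hat u$ that satisfies Assumptions \ref{A1}--\ref{A3} and has the property stated below:

(i) problems with polynomial data, $n=3$, $U=[0,1]^2$ and $\nu=4$;

(ii) linear-quadratic problems with $\dot x=u$, $U=[0,1]^6$ and $\nu=1$.

\noindent There is $c>0$ such that, if $N\to\infty$ and $\e=\e_N$ satisfies
\begin{equation}\label{Erange}
\e\log N\to0,\qquad \frac{\e}{h\log N}\to\infty ,
\end{equation}
then for every rule for resolving ties
\[
\Pb\big(\Loss\ge c\ \mbox{ and }\ \|u^N-\hat u\|_1\ge c\big)\to1 .
\]
\end{theorem}

The first relation in (\ref{Erange}) makes the right-hand side of (\ref{Emain}) tend to zero, and it implies $\max_k|e_k|\to0$ in probability. By (\ref{Etriv}), the second relation cannot be weakened by more than a logarithmic factor.

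%################################################################
\section{Proof of Theorem \ref{T1}}

Two lemmas are needed. The standard normal distribution function is denoted by $\Nd$.

\begin{lemma}\label{Liso}
Let $A,A'\subset\R^n$ be Borel sets with standard Gaussian measures $\lambda,\lambda'$. If $A'$ contains the closed ball of radius $r$ around every point of $A$, then
\[
\lambda(1-\lambda')\le e^{-r/2}\lambda'(1-\lambda).
\]
\end{lemma}

\begin{proof}{}
We may assume $0<\lambda\le\lambda'<1$. The Gaussian isoperimetric inequality of Sudakov--Tsirelson and Borell \cite{Borell} states that $\Nd^{-1}(\lambda')\ge\Nd^{-1}(\lambda)+r$. It remains to note that the derivative of $\log(\Nd/(1-\Nd))$ is at least $1/2$, because $\Nd(y)(1-\Nd(y))\le\frac12e^{-y^2/2}$.
\end{proof}

The second lemma says that a sequence of binary decisions cannot stay undecided for long if every decision favors its own repetition. The decisions may depend on the whole past.

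\begin{lemma}\label{Lbin}
Let functions $\lambda_k:\{0,1\}^{k-1}\to[0,1]$, $k=1,\ldots,M$, and a number $\beta>0$ satisfy
\begin{equation}\label{Ereinf}
\lambda_k(\omega)(1-\lambda_k(\omega'))\le e^{-\beta d}\lambda_k(\omega')(1-\lambda_k(\omega))
\end{equation}
whenever $\omega'\ge\omega$ componentwise and the two words differ in $d\ge1$ places. Generate $\omega_1,\ldots,\omega_M$ successively, taking $\omega_k=1$ with probability $\lambda_k=\lambda_k(\omega_1,\ldots,\omega_{k-1})$. Then
\[
\Ex\sum_{k=1}^M\lambda_k(1-\lambda_k)\le\frac{4(1+\log M)}{\beta}+(4M)^{2/3}.
\]
\end{lemma}

\begin{proof}{}
Put $v_k=\lambda_k(1-\lambda_k)$, $A=\sum v_k$, $S=\sum\omega_k$ and $K=(1+\log M)/\beta$. Primes refer to $\omega'$. From (\ref{Ereinf}) we get $\lambda_k'-\lambda_k\ge(1-e^{-\beta d})\lambda_k'(1-\lambda_k)\ge0$. Therefore
\begin{equation}\label{Evv}
\max\{v_k,v_k'\}\le\lambda_k'(1-\lambda_k)\le(\lambda_k'-\lambda_k)\Big(1+\frac1{\beta d}\Big).
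\end{equation}

Fix $k$ and $\omega_1,\ldots,\omega_{k-1}$. Continue this word in two ways, with $\omega_k=0$ and with $\omega_k'=1$, and generate the later letters of both words from common uniform random variables. Then $\omega'\ge\omega$. The number $d$ of differences starts at one, and at step $r>k$ it increases by one with conditional probability $\lambda_r'-\lambda_r$. Let $I_k$ be its expected final value, that is, the difference of the expectations of $S$ for the two continuations. Each value of $d$ is left at most once, so (\ref{Evv}) gives
\[
\Ex\sum_{r>k}\max\{v_r,v_r'\}\le I_k-1+\sum_{d=1}^M\frac1{\beta d}\le I_k-1+K .
\]
For the original process this implies $\Ex\big[\sum_{r\ge k}v_r\,\big|\,\omega_1,\ldots,\omega_{k-1}\big]\le I_k+K$.

The martingale $\Ex[S\,|\,\omega_1,\ldots,\omega_k]$ has increments $I_k(\omega_k-\lambda_k)$. For $Y=\sum(\omega_k-\lambda_k)$ we thus have $\Ex[SY]=\Ex\sum v_kI_k$ (an identity of Margulis--Russo type) and $\Ex Y^2=\Ex A$. Consequently,
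\[
\tfrac12(\Ex A)^2\le\Ex\sum_kv_k\sum_{r\ge k}v_r\le\Ex[SY]+K\,\Ex A\le M\sqrt{\Ex A}+K\,\Ex A ,
\]
and so $\Ex A\le\max\{4K,(4M)^{2/3}\}$.
\end{proof}

\begin{proof}{ of Theorem \ref{T1}}
Put $\gamma:=(\e\log N)^{1/3}+h^{1/4}$. We prove that $\Ex\Loss\le C\gamma$. Together with (\ref{Etriv}) and $\min\{h^{1/4},\e/h\}\le\e^{1/5}$, this gives (\ref{Emain}). All constants depend only on the problem. Since $\Loss$ is bounded, we may assume that $\gamma$ is small.

{\em Step 1: reductions.} Since $\gamma/\e\ge\gamma^{-2}\log N$,
\[
\Pb\big(\max_k|e_k|>\gamma\big)\le2^{n/2}Ne^{-\gamma^2/(4\e^2)}\le C\gamma .
\]
Hence we may redefine $e_k$ as the projection of $\e\zeta_k$ on the ball $\{|e|\le\gamma\}$. This is an $\e$-Lipschitz function of $\zeta_k$, and
\begin{equation}\label{Emax}
\Ex\max_k|e_k|\le C\e\sqrt{\log N}\le C\gamma^2 .
\end{equation}

We claim that there are $r_0>0$ and, for every $\tau\in[0,T]$, an edge $F_\tau$ of $U$ such that
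\begin{equation}\label{Eedge}
\Loss_k\le r_0\quad\Longrightarrow\quad u_k(t)\in F_\tau\ \mbox{ for a.e. }t\in[t_k,T]\cap[\tau,\tau+\gamma].
\end{equation}
In case (a), take $F_\tau=U$ and $r_0=1$. In case (b), compactness of $\hat\sigma([0,T])$ gives $\delta>0$ and edges $F_\tau$ that contain all minimizers of $\langle\sigma,\cdot\rangle$ on $U$ whenever $|\sigma-\hat\sigma(\tau)|\le2\delta$. The set $\U$ is weakly compact in $L^2$. As the problem is affine, weak convergence of controls implies convergence of $J$ and uniform convergence of the switching functions. By uniqueness of $\hat u$, there is $r_0>0$ such that $J(u)\le J(\hat u)+2r_0$ implies $\|\sigma[u]-\hat\sigma\|_\infty\le\delta$. Let $\Loss_k\le r_0$, and let $u$ equal $u^N$ before $t_k$ and $u_k$ afterwards. By (\ref{Etriv}), $J(u)\le J(\hat u)+r_0+C\gamma$. On $[t_k,T]$ the switching function of the plan differs from $\sigma[u]$ by at most $C\gamma$. Since $\hat\sigma$ is Lipschitz, (\ref{Eedge}) follows from the Pontryagin principle.

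Let $k^*$ be the first $k$ with $\Loss_k>r_0$, and $k^*=N$ if there is none. Then $\Loss\le C\Loss_{k^*}$. Divide the steps into at most $C/\gamma$ consecutive blocks of at most $\gamma/h$ steps each. Fix a block $i\le k<j$ and put $j^*=\min\{j,k^*\}$. It suffices to prove that, conditionally on any $e_0,\ldots,e_{i-1}$ for which $k^*>i$,
\begin{equation}\label{Eblock}
\Ex[\Loss_{j^*}-\Loss_i]\le C\gamma^2 .
\end{equation}

{\em Step 2: three types of plans.} Write $\tau=t_i$, $\xi=x^N(\tau)$ and $F_\tau=[\bar u_0,\bar u_1]$, and put
\[
b=B(\tau,\xi)(\bar u_1-\bar u_0),\qquad b^0=\langle s(\tau,\xi),\bar u_1-\bar u_0\rangle .
\]
All states considered below at times in $[\tau,t_j]$ lie in a ball $Q$ with center $\xi$ and radius $C\gamma$. The restriction $v$ of a control to $[t_j,T]$ is called its {\em tail}. Define
\[
\varsigma(v):=\langle\nabla_{\!z}J(t_j,\xi;v),b\rangle+b^0 .
\]
Consider a process starting at $(t,z)\in[\tau,t_j]\times Q$ with a control $u$ that has tail $v$. By Gr\"onwall's inequality for the state and adjoint equations, for $r\in[t,t_j]$,
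\begin{equation}\label{Etail}
\big|\langle\nabla_{\!z}J(t,z;u),b\rangle+b^0-\varsigma(v)\big|+\big|\langle\sigma(r),\bar u_1-\bar u_0\rangle-\varsigma(v)\big|\le C_1\gamma .
\end{equation}
Let $\Lambda>0$ be a constant to be fixed in Step 3. A tail is of {\em type} 0 if $\varsigma(v)\ge(C_1+\Lambda)\gamma$, of {\em type} 1 if $\varsigma(v)\le-(C_1+\Lambda)\gamma$, and {\em neutral} otherwise. A control has the type of its tail.

For $\iota=0,1$, let $V_\iota(t,z)$ be the infimum of $J(t,z;u)$ over the controls of type $\iota$ that equal $\bar u_\iota$ on $[t,t_j]$. Put $W=\min\{V_0,V_1\}\ge V$ and $D=V_0-V_1$. If $i\le k<j^*$ and $u_k$ is of type $\iota$, then (\ref{Eedge}), (\ref{Etail}) and the Pontryagin principle give
\begin{equation}\label{Etype}
u_k=\bar u_\iota\ \mbox{ on }[t_k,t_j],\qquad V=W=V_\iota\ \mbox{ at }(t_k,x^N(t_k)+e_k).
\end{equation}
If all tails are neutral, Steps 3 and 4 are not needed. If only one of the types 0 and 1 occurs, the other function $V_\iota$ is $+\infty$; the probabilities $\lambda_k$ below are then all 0 or all 1, and (\ref{Eund}) is trivial.

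{\em Step 3: an auxiliary binary process.} Let $S_k$ consist of the points $z$ with $D(t_k,z)>0$, and of those with $D(t_k,z)=0$ at which the algorithm selects a plan of type 1. For a binary word $\omega=(\omega_i,\ldots,\omega_{j-1})$, let $x^\omega$ be the trajectory from $(\tau,\xi)$ with the control $u^\omega=\bar u_{\omega_k}$ on $[t_k,t_{k+1})$. Generate $\omega$ by the rule
\[
\omega_k=1\iff x^\omega(t_k)+e_k\in S_k ,
\]
and let $\lambda_k(\omega)$ be the probability of this event for given earlier letters.

Suppose that both types occur. Then $D(t,\cdot)$ is Lipschitz on $Q$ with a constant $L$ independent of $\Lambda$. By (\ref{Etail}),
\[
D(t,z+rb)-D(t,z)\ge2\Lambda\gamma r\qquad(r\ge0,\ \ z,\,z+rb\in Q).
\]
Let $\omega'\ge\omega$ differ in $d\ge1$ places before step $k$. Gr\"onwall's inequality gives $|x^{\omega'}-x^\omega|\le Cdh$ on $[\tau,t_k]$. Inserting this in (\ref{Edyn}), we obtain
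\[
|x^{\omega'}(t_k)-x^\omega(t_k)-dh\,b|\le C_2\gamma dh .
\]
Fix $\Lambda>L(C_2+1)/2$. If $|e|,|e'|\le\gamma$ and $|e-e'|\le\gamma dh$, then
\[
D(t_k,x^{\omega'}(t_k)+e')>D(t_k,x^\omega(t_k)+e).
\]
Thus $x^\omega(t_k)+e\in S_k$ implies $x^{\omega'}(t_k)+e'\in S_k$. Lemma \ref{Liso}, applied to the corresponding sets of $\zeta_k$, yields (\ref{Ereinf}) with $\beta=\gamma h/(2\e)$. By Lemma \ref{Lbin} and the choice of $\gamma$,
\begin{equation}\label{Eund}
h\,\Ex\sum_{k=i}^{j-1}\lambda_k(1-\lambda_k)\le C\Big(\frac{\e\log N}{\gamma}+h^{1/3}\gamma^{2/3}\Big)\le C\gamma^2 .
\end{equation}

{\em Step 4: the loss of the auxiliary process.} For $|e|\le\gamma$ put
\[
G_k(e):=\int_\tau^{t_k}g(t,x^\omega,u^\omega)\dd t+W(t_k,x^\omega(t_k)+e),
\]
and let $\bar G_k$ be the average of $G_k(\cdot)$ with respect to the law of the errors. Then $|\bar G_k-G_k(0)|\le C\e$, and always $G_{k+1}(e)-G_k(e)\le Ch$.

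The sum of $V_\iota$ and the running cost is constant along trajectories with control $\bar u_\iota$. If $\omega_k=\iota$, such a trajectory from $x^\omega(t_k)+e$ arrives at $x^\omega(t_{k+1})+e+O(h|e|)$, and its running cost differs from that of $x^\omega$ by $O(h|e|)$. Hence $G_{k+1}(e)-G_k(e)\le Ch|e|$ whenever $W=V_{\omega_k}$ at $(t_k,x^\omega(t_k)+e)$. Since $W=V_1$ on $S_k$ and $W=V_0$ outside $S_k$, averaging gives
\[
\bar G_{k+1}-\bar G_k\le Ch\big(\e+\omega_k(1-\lambda_k)+(1-\omega_k)\lambda_k\big).
\]
The right-hand side is non-negative and has conditional mean $Ch(\e+2\lambda_k(1-\lambda_k))$. By (\ref{Eund}),
\begin{equation}\label{EG}
\Ex\max_{i\le k\le j}\big(G_k(0)-G_i(0)\big)\le C\gamma^2 .
\end{equation}

{\em Step 5: proof of (\ref{Eblock}).} Let $k_1$ be the first $k\in[i,j^*)$ with a neutral plan, and $k_1=j^*$ if there is none. By (\ref{Etype}), $u^N=u^\omega$ on $[\tau,t_{k_1}]$. If $k_1>i$, then (\ref{Etype}) also gives $W(\tau,\xi)\le V(\tau,\xi)+C|e_i|$, so that
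\[
\Loss_{k_1}-\Loss_i\le G_{k_1}(0)-G_i(0)+C|e_i| .
\]
Let $k_1<j^*$. From the true state at $t_{k_1}$, the plan $u_{k_1}$ is optimal up to $C|e_{k_1}|$. Replace it by $u^N$ on $[t_{k_1},t_{j^*}]$. On this interval both controls take values in $F_\tau$, and all their convex combinations have the same neutral tail. By (\ref{Etail}), the derivative of the cost along the segment joining them is $O(\gamma^2)$. Therefore
\[
\Loss_{j^*}-\Loss_{k_1}\le C\gamma^2+C|e_{k_1}| .
\]
Now (\ref{Emax}) and (\ref{EG}) imply (\ref{Eblock}), and (\ref{Emain}) is proved.

{\em Step 6: the controls.} Integration of Assumption \ref{A2} along the segment from $\hat u$ to $u$ gives
\[
J(u)-J(\hat u)\ge\frac{\gamma_0}{\nu+1}\|u-\hat u\|_1^{\nu+1}\quad\mbox{ if }\|u-\hat u\|_1\le\alpha_0 .
\]
Every minimizing sequence converges to $\hat u$ weakly, hence in $L^1$ by (\ref{Elin}). So the inequality holds on all of $\U$ with a smaller positive constant. This proves the last claim.
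\end{proof}

%################################################################
\section{Two examples}

In this section we prove Theorem \ref{T2}. In both examples, a small deviation from $\hat u=0$ makes two incompatible plans attractive, and the noise selects each of them about half of the time. Whenever a plan is selected, it makes up the arrears it has accumulated in the meantime. As a result, neither plan is abandoned.

We assume (\ref{Erange}) and put $\eta:=h/\e$, so that $\eta\log N\to0$. We write ``w.h.p.'' for ``with probability tending to one''. The following drift estimate is standard, cf.\ \cite{HajekB}.

\begin{lemma}\label{Ldrift}
Let $Z^1_k,\ldots,Z^r_k$, $k_0\le k\le k_1\le N$, be adapted processes with $Z^i_{k_0}\le0$ and with increments bounded in absolute value by $C\eta$. Suppose that the conditional mean of $Z^i_{k+1}-Z^i_k$ is at most $-c\eta$ whenever $Z^i_k\ge0$ and $\max_jZ^j_k\le1$. If $r$, $C$ and $c>0$ do not depend on $N$, then w.h.p.\ $Z^i_k\le1$ for all $i$ and $k$.
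\end{lemma}

\begin{proof}{}
Stop the processes when one of them exceeds 1, and put $\theta=\min\{1/C,c/C^2\}$. Recall that $e^y\le1+y+y^2$ for $|y|\le1$. Hence $\exp(\theta Z^i_k/\eta)$ does not increase in conditional mean if $Z^i_k\ge0$. If $Z^i_k<0$, its next value is less than 3. Its final expectation is thus at most $3(N+1)$, and the probability of stopping is at most $3r(N+1)e^{-\theta/\eta}\to0$.
\end{proof}

\subsection{A H\"older regular problem with two controls}

Let $T=2$, $U=[0,1]^2$, $\rho(t):=(t-1)/5$ and
\[
P(y_1,y_2):=(y_1-2y_2)^2(y_2-2y_1)^2+\tfrac1{81}(y_1+y_2)^4 .
\]
This form is symmetric and positive definite, and $P(2,1)=1<P(1,1)=1+\frac{16}{81}$. With $l(x):=P(x_1,x_2)+x_3(x_2-x_1)$, consider
\[
\min_{u\in\U}\Big\{l(x(2))+\int_0^2\sum_{i=1}^2(\rho(t)-x_i(t))^4u_i(t)\dd t\Big\},
\]
subject to
\[
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=0,\qquad x(0)=0 .
\]
For $y=(x_1(2),x_2(2))$ we have $J(u)\ge P(y)\ge c\|u\|_1^4$, so $\hat u=0$ is the only optimal control. Its switching function is $\rho(t)^4(1,1)$, and Assumption \ref{A3} holds with $\nu=4$. Differentiation of $J(\theta u)$ at $\theta=1$ gives
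\[
\int_0^2\langle\sigma[u],u\rangle\dd t=4P(y)+\sum_{i=1}^2\int_0^2(\rho-x_i)^3(\rho-5x_i)u_i\dd t\ge4P(y)-C|y|^5 ,
\]
because $(\rho-x_i)^3(\rho-5x_i)\ge-27x_i^4$. Thus Assumption \ref{A2} holds as well. The condition in Assumption \ref{A4}(b) is violated only at $t=1$.

\begin{proof}{ of Theorem \ref{T2}(i)}
{\em Step 1: the plans.} Consider the problem from $(t,z)$ with $t\le3/2$. Let a control move $x_i$ from $z_i$ to $y_i\ge z_i$, and let $T_i(r)$ be the first time at which $x_i=r$. Then $T_i(r)\ge t+r-z_i$, so the $i$-th running cost satisfies
\[
\int_{z_i}^{y_i}(\rho(T_i(r))-r)^4\dd r\ge c_i(y_i):=\int_{z_i}^{y_i}\big(\rho(t+r-z_i)-r\big)_+^4\dd r .
\]
Equality holds exactly if $T_i(r)=\max\{t+r-z_i,\,1+5r\}$ for a.e.\ $r$. This is admissible if $y$ and $z$ are small. Note that $0\le c_i\le(\rho(t)-z_i)_+^5$. Define
\[
\Theta(y):=P(y)+z_3(y_2-y_1)+c_1(y_1)+c_2(y_2),\qquad y_1\ge z_1,\quad y_2\ge z_2 .
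\]
Comparison with $y=(z_1,z_2)$ shows that the minimizers of $\Theta$ tend to zero with $z$, uniformly in $t$. Hence there is $r_1>0$ such that, for $|z|\le r_1$, every plan ends at a minimizer $y$ of $\Theta$ and increases $x_i$ in one step by
\begin{equation}\label{Einc}
\min\big\{y_i-z_i,\ h,\ (\rho(t+h)-z_i)_+\big\}.
\end{equation}

{\em Step 2: the sign of $z_3$ selects the plan.} We claim that there is $\xi_0\in(0,1/10]$ such that, for small $\e$, the conditions
\[
\xi:=\rho(t)\in[0,\xi_0],\qquad|z_1-\xi|,\,|z_2-\xi|\le10\e,\qquad\e/10\le z_3\le4\e
\]
imply $|z|\le r_1$ and $y_1>z_1+\e$ for every minimizer $y$ of $\Theta$.

Suppose that $y_1\le z_1+\e$. Then $|y_1-\xi|\le11\e$ and $y_2-y_1\ge-21\e$. Compare $y$ with the feasible point $(y_2+20\e,\,y_1+20\e)$. Since $P$ is symmetric and $c_i\le C\e^5$, we obtain $2z_3(y_2-y_1)\le C\e(|y|+\e)^3$, hence $y_2-y_1\le C(|y|+\e)^3$. As $y$ is small, it follows that $|y|\le C(\xi+\e)$ and $|y-(\xi,\xi)|\le C(\e+\xi^3)$. Therefore
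\[
\Theta(y)\ge P(1,1)\xi^4-C\xi^6-C\e(\xi+\e)^3-84\e^2 .
\]
For $r=\xi+1000\e$ the point $(2r,r)$ is feasible, and
\[
\Theta(2r,r)\le\xi^4+C\e(\xi+\e)^3-\tfrac1{10}\e\xi-100\e^2 .
\]
Thus $\frac{16}{81}\xi^4+\frac1{10}\e\xi+16\e^2\le C\xi^6+C\e(\xi+\e)^3$, which is false for small $\xi_0$ and $\e$. This proves the claim. By symmetry, $y_2>z_2+\e$ if the sign of $z_3$ is reversed.

{\em Step 3: the closed loop.} Let $t_{k_0}$ be the first mesh point in $[1,2]$. As long as $x^N_1,x^N_2\le5\e$, formula (\ref{Einc}) shows that $x_i^N$ can increase at step $k$ only if $e_{k,i}<\rho(t_{k+1})$ or $|e_k|>r_1/2$. The number of such $k<k_0$, multiplied by $h$, has mean at most
\[
\int_{-\infty}^1\Nd(\rho(t)/\e)\dd t+o(\e)=\frac{5\e}{\sqrt{2\pi}}+o(\e)
\]
and variance $O(h\e)=o(\e^2)$. Hence $Y^i_k:=(x^N_i(t_k)-\rho(t_k))/\e$ satisfies $|Y^i_{k_0}|\le5$ w.h.p., for $i=1,2$.

Let $0\le\rho(t_k)\le\xi_0$ and $|Y^1_k|,|Y^2_k|\le6$. The event $|\zeta_k|\le4$ has probability greater than $0.99$. If $Y^1_k\ge5$, then on this event $x^N_1$ does not move, by (\ref{Einc}). The mean increment of $Y^1$ is then at most $(0.01-0.2)\eta$. If $Y^1_k\le-5$, then Step 2 and (\ref{Einc}) show that $x_1^N$ increases by $h$ whenever $|\zeta_k|\le4$ and $\zeta_{k,3}\ge1/10$. The mean increment of $Y^1$ is then at least $(0.45-0.2)\eta$. The same bounds hold for $Y^2$.

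Apply Lemma \ref{Ldrift} to the four processes $\pm Y^i-5$. W.h.p., $|x^N_i(t_k)-\rho(t_k)|\le6\e$ whenever $0\le\rho(t_k)\le\xi_0$. Then $\|u^N\|_1\ge\xi_0/2$, and $\Loss\ge c\|u^N\|_1^4$ completes the proof.
\end{proof}

\subsection{A Lipschitz regular linear-quadratic problem}

Let $T=1$, $U=[0,1]^6$ and $\kappa=1/100$, and let $\alpha>0$ be a small constant, fixed in the proof. Consider
\[
\min_{u\in\U}\Big\{l(x(1))+\alpha\int_0^1\big[t(u_1+u_2+u_3+u_4)+(1-t)(u_5+u_6)\big]\dd t\Big\},
\]
subject to $\dot x=u$, $x(0)=0$, where
\begin{align*}
l(x):={}&\tfrac12(x_1-2x_5-x_6)^2+\tfrac12(x_2-x_5-2x_6)^2\\
&+\tfrac\kappa2\big(x_3-\tfrac12x_5\big)^2+\tfrac\kappa2\big(x_4-\tfrac12x_6\big)^2+2x_5x_6 .
\end{align*}
Since $l\ge0$ on the non-negative orthant,
\[
\int_0^1\langle\sigma[u],u\rangle\dd t=J(u)+l(x(1))\ge J(u)\ge\tfrac\alpha2|x(1)|^2\ge\tfrac\alpha{12}\|u\|_1^2 .
\]
Thus $\hat u=0$ is the only optimal control. Its switching function is $\alpha(t,t,t,t,1-t,1-t)$, and Assumptions \ref{A1}--\ref{A3} hold with $\nu=1$. The problem is invariant under the permutation $\Pi$ of the coordinates that exchanges $1\leftrightarrow2$, $3\leftrightarrow4$ and $5\leftrightarrow6$.

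\begin{proof}{ of Theorem \ref{T2}(ii)}
{\em Step 1: reduction to a recursion.} Consider the problem from $(t,z)$. The only cheapest control with $\int_t^1u=d$ has $u_i=1$ on $[t,t+d_i]$ for $i\le4$, $u_i=1$ on $[1-d_i,1]$ for $i=5,6$, and $u_i=0$ elsewhere. Its cost is
\[
q(d):=l(z+d)+\alpha t(d_1+d_2+d_3+d_4)+\tfrac\alpha2|d|^2 .
\]
For $d\ge0$ we have $q(d)-q(0)\ge\langle\nabla l(z),d\rangle+\frac\alpha2|d|^2$. Hence every minimizer, with or without the constraints $d_i\le1-t$, satisfies
\begin{equation}\label{Ed}
|d|\le C|z|/\alpha .
\end{equation}
Let $d(t,z)$ minimize $q$ over $d\ge0$. It is unique for a.e.\ $z$. Indeed, the minimal value is locally Lipschitz in $z$. Where it is differentiable, its gradient equals $\nabla l(z+d)$ for every minimizer $d$, and this vector determines $d$ through the first order conditions.

The minimizers are positively homogeneous in $(t,z)$. We divide time and state by $\e$, so that from now on $t_k=k\eta$, and consider
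\begin{equation}\label{Erec}
X_0=0,\qquad X_{k+1,i}=X_{k,i}+\min\{\eta,\,d_i(t_k,X_k+\zeta_k)\}\quad(i\le4),
\end{equation}
with $X_{k,5}=X_{k,6}=0$. By (\ref{Ed}) and (\ref{Erange}), there is $\tau_0>0$ such that w.h.p.\ $x^N(kh)=\e X_k$ for all $kh\le\tau_0$.

Let $\eta F(t,x)$ be the mean increment in (\ref{Erec}) at $t_k=t$, $X_k=x$. As the convolution of a bounded function with the Gaussian density, $F$ is Lipschitz in $x$, uniformly in $t$ and $\eta$. Moreover, $F(t,\Pi x)=\Pi F(t,x)$.

{\em Step 2: the two plans.} The function $q$ is strictly concave in the direction $(0,0,0,0,1,-1)$, so every minimizer has $d_5d_6=0$. On $\{d\ge0,\ d_6=0\}$ it is strictly convex. We call its minimizer on this set {\em plan A} and denote the value by $V^A(t,z)$. {\em Plan B} is the mirror image, with value $V^B(t,z)=V^A(t,\Pi z)$. The algorithm takes the cheaper of the two.

Let $d$ be plan A, $y=z+d$ and $r_i=\partial_il(y)$ for $i\le4$. The first order conditions are
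\begin{align}
r_i+\alpha(t+d_i)&\ge0,&&\mbox{with equality if }d_i>0\quad(i\le4),\label{EK1}\\
2r_1+r_2+\tfrac12r_3&\le2z_6+\alpha d_5,&&\mbox{with equality if }d_5>0.\label{EK2}
\end{align}
From (\ref{EK1}) with $i=1$ we get $d_5\le C(t+|z|+d_1)$. The same bound holds for $d_3$, since $d_3>0$ implies $y_3<y_5/2$. Further,
\[
2y_2-y_1-3z_6=2r_2-r_1\le4z_6+2\alpha d_5-5r_1-r_3\le4z_6+\alpha(6t+5d_1+d_3+2d_5).
\]
For small $\alpha$ this gives, with an absolute constant $C_0$,
\begin{equation}\label{Ed1}
2d_1\ge2z_2-z_1-7z_6-C_0\alpha(t+|z|).
\end{equation}
Let $2p_0<1/2$ be the standard Gaussian measure of the ball $\mathcal B$ with center $(0,0,0,0,-1,-1)$ and radius $1/2$. We require $C_0\alpha\le p_0/12$.

Let $\Psi(t,z)$ be the minimum of $q$ over $(d_1,d_5)\in\R^2$, the other components being zero. It is a quadratic form in $(t,z)$ whose coefficients are smooth in $\alpha$ near 0. For $\alpha=0$ the minimum is attained at $y_5=(z_2-4z_6+\kappa z_3/2)/(1+\kappa/4)$, $y_1=2y_5+z_6$. For $\alpha=0$ we therefore have
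\begin{equation}\label{EPsi}
\partial_3\Psi=\frac{\kappa\,(z_3-\frac12z_2+2z_6)}{1+\kappa/4},\qquad
\nabla_{\!z}\Psi(t,z^*)=\big(0,0,0,\tfrac\kappa2,0,2-\tfrac\kappa4\big),
\end{equation}
where $z^*:=(1,1,\frac12,\frac12,0,0)$. For $\alpha>0$ put $\kappa':=\partial_3^2\Psi$ and define the linear function
\[
\phi(t,z):=\big(\partial_3\Psi(t,z)+\alpha t\big)/\kappa' .
\]
Its coefficients differ by $O(\alpha)$ from those of $z_3-\frac12z_2+2z_6$.

We shall choose first a large $R$, then a small $\alpha$, and then a large $S_0$, all independent of $N$. Let $z=x+\zeta$ with $|\zeta|\le R$, where
\begin{equation}\label{Ereg}
t\ge S_0,\quad 0\le x_i\le t,\quad x_5=x_6=0,\quad\min\{2x_2-x_1,\,2x_1-x_2\}\ge\tfrac12p_0t .
\end{equation}
We claim that plan A then satisfies
\begin{equation}\label{Eplan}
\begin{gathered}
d_1\ge1,\qquad d_5>0,\qquad d_4=0,\qquad d_3=\frac{\kappa'}{\kappa'+\alpha}\,(-\phi(t,z))_+,\\
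d_2=0\ \mbox{ unless }\ \kappa'\phi(t,z)\ge\alpha t .
\end{gathered}
\end{equation}
The first relation follows from (\ref{Ed1}). It implies $r_1<0$, and then $d_5>0$, because $x_1\ge p_0t/2$. Since $r_4\ge-2R>-\alpha t$, we have $d_4=0$. As $d_1$ and $d_5$ are positive, they minimize $q$ without sign constraints for the given $d_2,d_3$. Hence
\[
r_3+\alpha t=\kappa'\phi\big(t,\,z+(0,d_2,d_3,0,0,0)\big).
\]
If $d_2=0$, the formula for $d_3$ now follows from (\ref{EK1}). If $d_2>0$, then $r_1,r_2\le-\alpha t$, and equality in (\ref{EK2}) gives $r_3>0$. So $d_3=0$ and, since $\phi$ decreases in $z_2$, $\kappa'\phi(t,z)\ge\alpha t$. This proves (\ref{Eplan}).

{\em Step 3: the mean increments.} Below, $\approx$ denotes equality up to an error that can be made arbitrarily small by the choice of $R$, $\alpha$ and $S_0$, uniformly for small $\eta$. Assume (\ref{Ereg}) and put
\[
\phi^A:=\phi(t,x),\qquad\phi^B:=\phi(t,\Pi x),\qquad\Delta:=x_1-x_2 .
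\]
The {\em drift} of a function is its mean increment divided by $\eta$. The drift of $\phi^A$ is $F_3-\frac12F_2+O(\alpha)$. Let $\lambda$ be the probability that plan A is selected. We have $\phi(t,z)=\phi^A+\phi(0,\zeta)$, where the last term is Gaussian with variance $21/4+O(\alpha)$, and $\Nd(-5/\sqrt{21/4})<0.015$. By (\ref{Eplan}) and its mirror image,
\begin{equation}\label{EF}
F_1+F_2\ge0.99,\quad\ F_3\le0.02\ \mbox{ if }\phi^A\ge5,\quad\ F_3\ge\lambda-0.02\ \mbox{ if }\phi^A\le-5 .
\end{equation}
Moreover, $F_1\approx\lambda$ and $F_2\approx1-\lambda$ if $\phi^A,\phi^B\le10$.

Suppose, in addition, that
\begin{equation}\label{Ebox}
|\phi^A|\le10,\qquad|\phi^B|\le10,\qquad|\Delta|\le60 .
\end{equation}
Since $\phi^A-\phi^B=\phi(0,x-\Pi x)$, we have
\begin{equation}\label{E34}
x_3-x_4=\phi^A-\phi^B-\tfrac12\Delta+O(\alpha).
\end{equation}
Thus $x-\Pi x=O(1)$, and $x=x_1z^*+O(\alpha t+1)$. For $|\zeta|\le R$, (\ref{Eplan}) gives
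\[
V^A(t,z)=\Psi(t,z)+\kappa'\phi(t,z)d_3+\tfrac12(\kappa'+\alpha)d_3^2=\Psi(t,z)+O(1),
\]
and similarly for $V^B$. Hence $V^A-V^B=\langle\nabla_{\!z}\Psi(t,x),z-\Pi z\rangle+O(1)$. By (\ref{EPsi}) and $x_1\ge p_0t/2$,
\[
\frac{V^A-V^B}{x_1}=\frac\kappa2(x_4-x_3+\zeta_4-\zeta_3)+\Big(2-\frac\kappa4\Big)(\zeta_6-\zeta_5)+O\Big(\alpha+\frac1t\Big),
\]
with a constant that depends only on $R$. Consequently,
\[
\lambda\approx\Nd\big(\vartheta(x_3-x_4)\big),\qquad
\vartheta:=\frac{\kappa/2}{\sqrt{\kappa^2/2+2(2-\kappa/4)^2}}\in(0.0017,\,0.0018).
\]

By (\ref{E34}), $|x_3-x_4|\le51$, so $0.46\le\lambda\le0.54$. In view of (\ref{EF}), the drift of $\phi^A$ is at most $-0.1$ if $\phi^A\ge5$, and at least $0.1$ if $\phi^A\le-5$. The same holds for $\phi^B$. If $\Delta\ge50$, then (\ref{E34}) gives $x_3-x_4\le-4$, so the drift $F_1-F_2\approx2\lambda-1$ of $\Delta$ is at most $-0.005$. Symmetrically, it is at least $0.005$ if $\Delta\le-50$.

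{\em Step 4: the process enters the set (\ref{Ebox}).} Define $\bar X_0=0$ and $\bar X_{k+1}=\bar X_k+\eta F(t_k,\bar X_k)$. Then $\Pi\bar X_k=\bar X_k$. We show by induction that $\bar X_{k,1}\ge p_0t_k$. For $\zeta\in\mathcal B$ we have $2\zeta_2-\zeta_1-7\zeta_6\ge3$ and $|\zeta|\le2$. At $z=\bar X_k+\zeta$, inequality (\ref{Ed1}) gives for plan A
\[
2d_1\ge p_0t_k+3-C_0\alpha(3t_k+2)\ge2 .
\]
Likewise, plan B has $d_2\ge1$. Hence $F_1=F_2\ge p_0$ at $(t_k,\bar X_k)$, which completes the induction.

So $\bar X_k$ satisfies (\ref{Ereg}) for $t_k\ge S_0$, and by symmetry $\phi^A=\phi^B$, $F_1=F_2$ and $\lambda\approx1/2$ at this point. By (\ref{EF}) and the sentence following it, $\phi(t_k,\bar X_k)$ moves towards zero by at least $0.1\eta$ per step as long as its absolute value is at least 5. Its increments are $O(\eta)$. Hence there is $S_1\ge S_0$, independent of $N$, such that $|\phi(t_k,\bar X_k)|\le6$ for $t_k\ge S_1$.

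Let $k_0$ be the first index with $t_{k_0}\ge S_1$. The Lipschitz continuity of $F$ gives
\[
\Ex|X_{k+1}-\bar X_{k+1}|^2\le(1+C\eta)^2\,\Ex|X_k-\bar X_k|^2+4\eta^2 .
\]
Therefore $\Ex|X_{k_0}-\bar X_{k_0}|^2=O(\eta)$, and w.h.p.\ $|X_{k_0}-\bar X_{k_0}|\le1/2$.

{\em Step 5: the process stays there.} Evaluate the seven functions
\[
\pm\phi^A-9,\qquad\pm\phi^B-9,\qquad\pm\Delta-59,\qquad2p_0t-x_1-x_2-1
\]
at $(t_k,X_k)$, $k\ge k_0$. By Step 4, w.h.p.\ they are all non-positive at $k_0$. As long as they are all at most 1, conditions (\ref{Ereg}) and (\ref{Ebox}) hold, because $S_0$ is large. By Step 3, each of them then has drift at most $-0.005$ whenever it is non-negative. Lemma \ref{Ldrift} shows that w.h.p.\ $X_{k,1}+X_{k,2}\ge2p_0t_k-2$ for all $k_0\le k\le N$. In the original variables, for every fixed $\tau\in(0,\tau_0]$, w.h.p.
\begin{equation}\label{Erun}
\int_0^\tau|u^N(t)|\dd t\ge p_0\tau .
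\end{equation}
Since $\Loss\ge\frac\alpha{12}\|u^N\|_1^2$, the proof is complete.
\end{proof}

\begin{remark}\label{Rem}
Theorem 3.1 in \cite{ADV} (we refer to the arXiv version) asserts under SMs-R that $\|u^N-\hat u\|_1\le C(\sqrt{\mathcal E}+h)$, where $\mathcal E$ is the average error. It requires all errors and all distances $\|u_k-\hat u\|_1$ to be below some $\delta>0$. The last example satisfies the assumptions of that theorem, with the time as the parameter function. Use Gaussian errors up to a small time $\tau$ and exact measurements afterwards. After that time $u^N$ is optimal, so (\ref{Ed}) shows that w.h.p.\ all plans satisfy $\|u_k\|_1\le C\tau\le\delta$. But $\mathcal E\to0$ in probability, while (\ref{Erun}) holds. Thus that estimate cannot hold for affine problems without a further assumption. The example does not concern the coercive case of the theorem.
\end{remark}

%################################################################
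\begin{thebibliography}{99}

\bibitem{ADV}
Angelov, G., Dom\'inguez Corella, A., Veliov, V.M.: On the accuracy of the model predictive control method. SIAM J. Control Optim. \textbf{60}, 2469--2487 (2022). arXiv:2511.11098

\bibitem{Borell}
Borell, C.: The Brunn--Minkowski inequality in Gauss space. Invent. Math. \textbf{30}, 207--216 (1975)

\bibitem{Brunovsky}
Brunovsk\'y, P.: The closed-loop time-optimal control I: Optimality. SIAM J. Control \textbf{12}, 624--634 (1974)

\bibitem{DV}
Dom\'inguez Corella, A., Veliov, V.M.: H\"older regularity in bang-bang type affine optimal control problems. arXiv:2511.14459

\bibitem{DKKVV}
Dontchev, A.L., Kolmanovsky, I.V., Krastanov, M.I., Veliov, V.M., Vuong, P.T.: Approximating optimal finite horizon feedback by model predictive control. Systems Control Lett. \textbf{139}, 104666 (2020)

\bibitem{Grimm}
Grimm, G., Messina, M.J., Tuna, S.E., Teel, A.R.: Examples when nonlinear model predictive control is nonrobust. Automatica \textbf{40}, 1729--1738 (2004)

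\bibitem{HajekB}
Hajek, B.: Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab. \textbf{14}, 502--525 (1982)

\bibitem{HajekO}
H\'ajek, O.: Discontinuous differential equations I, II. J. Differential Equations \textbf{32}, 149--185 (1979)

\bibitem{Hermes}
Hermes, H.: Discontinuous vector fields and feedback control. In: Hale, J.K., LaSalle, J.P. (eds.) Differential Equations and Dynamical Systems, pp. 155--165. Academic Press, New York (1967)

\bibitem{OV}
Osmolovskii, N.P., Veliov, V.M.: Metric sub-regularity in optimal control of affine problems with free end state. ESAIM Control Optim. Calc. Var. \textbf{26}, 47 (2020)

\bibitem{Pemantle}
Pemantle, R.: Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab. \textbf{18}, 698--712 (1990)

\bibitem{Sontag}
Sontag, E.D.: Clocks and insensitivity to small measurement errors. ESAIM Control Optim. Calc. Var. \textbf{4}, 537--557 (1999)

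\end{thebibliography}
\end{document}
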